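# Learning Multivariate Regression Chain Graphs under Faithfulness with an Asymptotically Optimal Number of Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonntag and Peña (2012) showed how to learn, from a distribution faithful to a multivariate regression chain graph, a Markov equivalent chain graph with the minimal set of bidirected edges. Their algorithm may perform exponentially many independence tests, even on trees. We obtain the same output under the same assumption with at most $m\log_2 n+O(2^kk^7n\sqrt{\log n})$ tests in expectation, each between one variable and a set of variables. Here $n$ and $m$ are the numbers of nodes and edges, and $k$ bounds the number of parents and spouses of a node. The algorithm never errs and does not need to know $k$. Degrees and connectivity components may be arbitrarily large. We also show that the leading term is optimal, including its constant. Hence, for fixed $k$, $(k+o(1))n\log_2 n$ tests are necessary and sufficient in the worst case.

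**Keywords:** Chain Graph, Multivariate Regression Chain Graph, Structure Learning, Query Complexity, Group Testing

## 1 Introduction

Multivariate regression chain graphs (CGs) extend directed acyclic graphs (DAGs) with bidirected edges, which stand for correlated errors (Cox and Wermuth, 1993, 1996; Richardson, 2003). Sonntag and Peña (2012) gave a constraint based algorithm for them. From a distribution faithful to a CG, it returns a Markov equivalent CG whose set of bidirected edges is minimal. Its number of tests is exponential in the maximum degree. On a star with $n$ nodes, for instance, it tries $2^{n-2}$ conditioning sets per edge.

Later algorithms for these CGs use decompositions (Javidian and Valtorta, 2018) or remove the dependence on the order of the variables (Javidian et al., 2019). Bounds on the number of tests come from work on ancestral graphs, which include CGs. Claassen et al. (2013) use $n^{O(d)}$ tests for maximum degree $d$. Akbari et al. (2021) use $O(n^2+n\Delta^22^\Delta)$ tests, where $\Delta$ is the largest size of a connectivity component together with its parents. For DAGs, Mokhtarian et al. (2021) use $O(n^2+nk^22^k)$ tests for in-degree $k$. Franquesa Monés et al. (2026) use $n^{O(s)}$ tests for DAGs whose essential graph has undirected clique size $s$, a bound that can also be small for dense DAGs.

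This article determines the number of tests needed for sparse CGs up to a factor $1+o(1)$. Let the unknown CG have $n$ nodes and $m$ edges, and let each node have at most $k$ parents and spouses in total. We reach the output of Sonntag and Peña with an expected number of tests at most
$$m\log_2 n+O\big(2^kk^7\,n\sqrt{\log n}\big).$$
A deterministic variant uses $O(2^kk^6n\log n)$ tests. Conversely, every algorithm needs $m\log_2n-kn\log_2(ek)$ tests in the worst case, and an additive term $\Omega(k2^kn)$ is unavoidable. To our knowledge the sharp constant is new even for DAGs.

Our tests have the form $x\perp Y\mid Z$, where $Y$ is a set. Sets are needed, since with tests between single variables it takes $\binom n2$ tests to recognise the empty graph. Sets alone do not explain the improvement, however. Under faithfulness one such test can be replaced by fewer than $n$ pairwise tests, whereas the bounds above for ancestral graphs are exponential in $n$ on a bidirected path with a common parent, where $k=3$.

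The closest earlier work is that of Mokhtarian et al. (2021) and Akbari et al. (2021). From it we take the idea of recursively deleting variables whose removal preserves faithfulness. We combine it with adaptive group testing (Du and Hwang, 2000), which Angluin and Chen (2008) used to learn a hidden graph with $O(\log n)$ edge-detecting queries per edge. The difficulty here is that independence tests detect open walks rather than edges. A node may depend on all other nodes both marginally and given the rest, and the sharp constant leaves room for only one binary search per true edge.

Section 2 fixes the notation and the basic tools. Section 3 describes the sets of nodes that can be deleted and how to recognise them. Section 4 gives the algorithm and its analysis, and Section 5 the lower bounds. Sections 6 and 7 contain conclusions and open problems.

## 2 Preliminaries

All graphs are defined over subsets of a set $V$ of $n\ge2$ variables. Logarithms are in base 2, and $\lambda=\lceil\sqrt{\log n}\,\rceil$. We write $X-x$ for $X\setminus\{x\}$, and $G_W$ for the subgraph of $G$ induced by $W$. Constants in $O(\cdot)$ are absolute.

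Consider a simple graph with directed and bidirected edges. Its *components* are the maximal sets connected by bidirected edges. The graph is a *CG* if its components can be ordered so that every directed edge goes from an earlier to a later component. The words *earlier* and *later*, also when applied to nodes, refer to a fixed such order.

The parents, spouses and neighbours of $x$ are denoted $pa(x)$, $sp(x)$ and $adj(x)$, spouses being joined to $x$ by bidirected edges. A *descendant* of $x$ is the end of a directed path of positive length from $x$. The *boundary* of $x$ is $bd(x)=pa(x)\cup sp(x)$. Square brackets add the node itself, as in $bd[x]=bd(x)\cup\{x\}$. For a set $T$, let $K(T)=\bigcup_{x\in T}bd[x]$. If $C$ is a component, we call $K(C)$ its *family*. A childless node lies in exactly one family.

An interior occurrence of a node on a walk is a *collider* if both incident edges of the walk have an arrowhead there. A collider between two distinct non-adjacent nodes is *unshielded*. A *collider path* is a path whose interior nodes are all colliders. The *blanket* $mb(x)$ is the set of nodes other than $x$ joined to $x$ by a collider path. Consecutive colliders lie in the same component, so $mb[x]$ is the union of the families that contain $x$. In particular, if $x$ is in the component $C$, then
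$$x\text{ is childless}\iff mb[x]=K(C)\iff mb[x]\subseteq K(C).\tag{1}$$

A walk is *open* given $Z$ if its colliders are in $Z$ and its other interior nodes are not. For disjoint sets, $X\perp Y\mid Z$ means that no walk from $X$ to $Y$ is open given $Z$. This is equivalent to the usual criterion in terms of paths (Koster, 2002). The set of these statements is $I(G)$, and CGs with the same $I(G)$ are *Markov equivalent*. A distribution $p$ is *faithful* to $G$ if its conditional independences are exactly $I(G)$. A *test* asks whether one independence holds in $p$, and is answered correctly.

We use two published results.

**Fact 1** (Wermuth and Sadeghi, 2012, Theorem 1). *CGs with the same adjacencies and unshielded colliders are Markov equivalent.*

**Fact 2** (Sonntag and Peña, 2012, Theorems 1, 3 and 4). *Each Markov equivalence class has a unique minimal set of bidirected edges. A member with exactly these bidirected edges can be computed from the separations of any member.*

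For $x\notin Z$, let $R(x,Z)$ be the set of nodes other than $x$ at which some walk from $x$ that is open given $Z$ ends (cf. Shachter, 1998). It contains $adj(x)$ and may meet $Z$. The next three lemmas collect standard arguments. Lemma 1(e) is a case of a known rule on minimal dependences (Claassen and Heskes, 2011).

**Lemma 1.** *The following hold in a CG over $W$.*

*(a) For $Y,Z\subseteq W-x$, $x\perp Y\mid Z\setminus Y$ iff $Y\cap R(x,Z)=\emptyset$. Moreover, $R(x,W-x)=mb(x)$.*

*(b) Let $U\supseteq bd[x]$ contain no descendant of $x$ or of a spouse of $x$. If $Z\subseteq U-x$ and $Z\cap bd(x)=pa(x)$, then $R(x,Z)\cap U=bd(x)$. In particular, $x\perp y\mid pa(x)$ if $y\notin adj[x]$ and $y$ is not later than $x$.*

*(c) If $E$ contains the parents of all its nodes, the separations among subsets of $E$ are those of the subgraph induced by $E$.*

*(d) If $v$ is childless, then $y\perp z\mid S$ implies $y\perp z\mid S-v$.*

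*(e) If $v\to w$ and $y\ne v$, then $w\perp y\mid S$ implies $w\perp y\mid S\cup\{v\}$.*

*Proof.* (a) Cut a walk from $x$ at its first node in $Y$. The result is open given $Z$ iff it is open given $Z\setminus Y$. For the second claim, collider paths from $x$ are open given $W-x$. Conversely, after its last visit to $x$, a walk open given $W-x$ has only colliders as interior nodes, so its end shares a family with $x$.

(b) An open walk that starts towards a parent of $x$ stops there. Otherwise it enters a spouse or child of $x$, which is outside $Z$, through an arrowhead. From there it can only follow directed edges forwards, and so it stays outside $U$. For the last claim, let $U$ consist of the nodes not later than $x$.

(c) Every node of an open walk is an end or a collider, or has a descendant that is. Hence the relevant walks stay in $E$.

(d) Any interior occurrence of $v$ is a collider. So a walk open given $S-v$ has none, and it is also open given $S$.

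(e) A walk from $y$ to $w$ that is open given $S\cup\{v\}$ but not given $S$ visits $v$, and $v\notin S$. Cutting it at the first visit and appending $v\to w$ gives a walk open given $S$, a contradiction. □

By Lemma 1(a), one test decides whether a given set meets $R(x,Z)$ or $mb(x)$. In particular, Markov equivalent CGs have the same blankets. We can therefore search for these sets as in group testing (Bentley and Yao, 1976; Du and Hwang, 2000).

**Lemma 2.** *Let $R$ be an unknown subset of a list of $\ell\le n$ items, and suppose that one test decides whether a given set meets $R$.*

*(a) One test detects whether $R=\emptyset$. If not, the first member of $R$ is found with at most $\log\ell+2$ tests in all. This holds for any $\ell$.*

*(b) If $r=|R|\ge1$, all of $R$ is found with at most $r\log(\ell/r)+O(r\lambda)$ tests, without knowing $r$.*

*Proof.* For (a), use binary search over prefixes. For (b), suppose that the next member lies $g$ places after the previous one. Find $\lceil\log g\rceil$ by binary search over the exponents, with $O(\log\log 4n)=O(\lambda)$ tests. Then find $g$ with $\lceil\log g\rceil$ more tests. The gaps sum to at most $\ell$, so the bound follows by concavity. □

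We also need a variant of universal sets (Kleitman and Spencer, 1973).

**Lemma 3.** *For every nonempty set $U$ and $\kappa\ge1$ there is a collection $\mathcal F(U,\kappa)$ of $O(2^\kappa\kappa^2\log(2|U|))$ pairs $(Y,Z)$ of disjoint subsets of $U$ with the following property. For all disjoint $P,D,\{y\}\subseteq U$ with $|P\cup D|\le\kappa$, some pair has $y\in Y$, $P\subseteq Z$ and $D\cap(Y\cup Z)=\emptyset$.*

*Proof.* Put each node independently in $Y$ with probability $1/(\kappa+1)$, and otherwise in $Z$ with probability $1/2$. A given requirement is met with probability at least $2^{-\kappa}/(e(\kappa+1))$. There are at most $|U|(2|U|+1)^\kappa$ requirements. By a union bound, the stated number of independent pairs meets them all with positive probability. □

For $x\in U$, test $x\perp Y-x\mid Z-x$ for every pair in $\mathcal F(U,\kappa)$. Let $B(x)$ be what is left of $U-x$ after deleting every $Y$ for which the independence holds. Neighbours of $x$ are never deleted. Taking $P=pa(x)$ and $D=sp(x)$ shows that
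$$B(x)=bd(x)\quad\text{if }|bd(x)|\le\kappa\text{ and }U\text{ is as in Lemma 1(b).}\tag{2}$$

## 3 Blocks and anchors

In this section we describe sets of nodes that can be deleted without losing faithfulness, and nodes from which such sets can be found. Throughout, $G$ is a CG over $W$ whose boundaries have at most $k$ nodes.

**Definition 1. Detachable Set**

A set $T\subseteq W$ is *detachable with family $K$* if some CG $G'$ with the same adjacencies and unshielded colliders as $G$ has $T$ as a component of childless nodes, with family $K$. Note that $K$ consists of $T$ and its neighbours.

**Lemma 4.** *Let $T$ be detachable with family $K$. Then $G$ and $G_{W\setminus T}$ have the same separations among subsets of $W\setminus T$. Any two nodes of $K$ are in each other's blanket in $G$. If $y\in mb(x)$ in $G$ and $\{x,y\}\not\subseteq K$, then $x,y\notin T$ and $y\in mb(x)$ in $G_{W\setminus T}$.*

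*Proof.* By Fact 1, $G$ is Markov equivalent to $G'$, and $G_{W\setminus T}$ to $G'_{W\setminus T}$. We may thus argue in $G'$. The first claim is Lemma 1(c). The others hold because $K$ is a family of $G'$, and deleting $T$ leaves all its other families intact. □

**Definition 2. Block**

Let $D(x)=\{s\in sp(x): bd[s]\not\subseteq bd[x]\}$. The *block* $T(v)$ is the smallest set that contains $v$ and includes $D(x)$ for each of its nodes $x$.

**Lemma 5.** *Let $x$ be in the component $C$.*

*(a) If $x$ and its spouses are childless, then $x\perp W\setminus bd[x]\mid bd(x)\setminus D(x)$.*

*(b) In any case, $D(x)$ is the unique smallest $D\subseteq bd(x)$ such that $x\perp K(C)\setminus bd[x]\mid bd(x)\setminus D$.*

*Proof.* (a) Let $P=bd(x)\setminus D(x)$ and take a walk from $x$ open given $P$. We show by induction that every node on it but the last is $x$ or a spouse of $x$ in $P$. Such a node $u$ is childless and has $bd[u]\subseteq bd[x]$, so the next node $u'$ is in $bd[x]$. If $u'\to u$, then $u'\in pa(x)\subseteq P$ and $u'$ is not a collider, so $u'$ is last. Otherwise $u'$ is $x$ or a spouse of $x$. A spouse of $x$ that is not last is a collider, and so it is in $P$. This completes the induction and shows that the walk stays in $bd[x]$.

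(b) Apply (a) to the subgraph induced by the nodes not later than $x$. By Lemma 1(c), $D(x)$ has the stated property. If some $s\in D(x)$ is not in $D$, choose $y\in bd(s)\setminus bd[x]$. Then $y\in K(C)$ and the path $x,s,y$ is open. □

**Lemma 6.** *Let $v$ be in the component $C$, and let $T=T(v)$. Then $K(T)=K(C)$, and $|K(J)|\le k+1$ for every component $J$ of $G_{C\setminus T}$. If the nodes of $T$ are childless, then $T$ is detachable with family $K(C)$.*

*Proof.* If $x\in T$ has a spouse $s\notin T$, then $bd[s]\subseteq bd[x]$. So every spouse of $s$ outside $T$ is again a spouse of $x$. Repeating this gives $K(J)\subseteq bd[x]$ for the component $J$ of $s$ in $G_{C\setminus T}$. Every $J$ contains such an $s$, which proves the first two claims.

Now replace each such edge $s\leftrightarrow x$ by $s\to x$. The result is a CG in which $T$ is a component, as is seen by ordering $T$ right after $C\setminus T$. No collider is created. A destroyed collider has the form $x,s,y$ with $y\in bd(s)\subseteq bd[x]$, so it is not unshielded. □

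Being childless is not a property of the Markov equivalence class. The following conditions are, and they will serve in its place.

**Definition 3. Anchor**

A node $v$ is an *anchor with set $N$*, where $v\in N\subseteq W$, if for some $P\subseteq N-v$:

1. $v\perp W\setminus N\mid P$.
2. No node of $N-v$ is separated from $v$ by a subset of $N$.
3. For distinct $y,z\in N-v$ and $S\subseteq N\setminus\{y,z\}$, $y\perp z\mid S$ implies $y\perp z\mid S-v$.
4. For every $w\in (N-v)\setminus P$ there are $y\in N\setminus\{v,w\}$ and $S\subseteq W\setminus\{v,w,y\}$ such that $w\perp y\mid S$ holds and $w\perp y\mid S\cup\{v\}$ fails.

**Lemma 7.** *Let $v$ be an anchor with set $N$. If $mb[v]\subseteq N$, then $\{v\}$ is detachable with family $N$. Otherwise $v$ is childless.*

*Proof.* By condition 1, every walk from $v$ that is open given $P$ ends in $N$. In particular $adj[v]\subseteq N$. By condition 4 and Lemma 1(e), every child $z$ of $v$ is in $P$, and hence $bd(z)\subseteq N$. We first prove two claims.

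*Claim A. Let $z$ be a child of $v$, and let $v=s_0,s_1,\dots,s_r$ be a collider path whose nodes are earlier than $z$. Then all its nodes are in $pa(z)$, and so in $N$.*

Assume that $s_i$ is the first node outside $pa(z)$. If $s_1,\dots,s_{i-1}$ are all in $P$, then $s_0,\dots,s_i$ is open given $P$. If not, let $s_h$ be the last of them outside $P$. Then $v\to z\leftarrow s_h,s_{h+1},\dots,s_i$ is open given $P$. Either way $s_i\in N$. Since $s_i$ is earlier than $z$ and not a parent of it, Lemma 1(b) gives $z\perp s_i\mid pa(z)$. But $z\leftarrow v,s_1,\dots,s_i$ is open given $pa(z)-v$, which contradicts condition 3.

*Claim B. Let $y\in N-v$. If every collider path from $v$ whose nodes are earlier than $y$ stays in $N$, then $y\in adj(v)$.*

Assume $y\notin adj(v)$. If $y$ is not later than $v$, then $v\perp y\mid pa(v)$, contradicting condition 2. Otherwise let $E$ consist of $y$ and the nodes earlier than $y$, and let $S$ be the blanket of $v$ in $G_E$. The blanket of $y$ in $G_E$ is $pa(y)$, so $y\notin S$. Thus the collider paths from $v$ in $G_E$ avoid $y$, and $S\subseteq N$. Lemma 1(a) and (c) give $v\perp y\mid S$, again contradicting condition 2.

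Suppose now that $mb[v]\subseteq N$. Claim B gives $N=adj[v]=mb[v]$. Moreover, a child $z$ of $v$ is adjacent to every other neighbour $y$ of $v$. To see this, assume the contrary. If $y$ is later than $z$, then $y$ is also a child of $v$ and we exchange their roles. Then $z\perp y\mid pa(z)$, while $z,v,y$ is open given $pa(z)-v$, contradicting condition 3.

Replace every edge at $v$ by a directed edge into $v$. This gives a CG. By the previous paragraph, no unshielded collider is created at $v$. None is destroyed elsewhere, because $mb[v]=adj[v]$. So $\{v\}$ is detachable with family $N$.

It remains to show that $mb[v]\subseteq N$ whenever $v$ has a child. Let $C$ be the last component that contains a child of $v$. By Claims A and B, every node of $N\cap C$ is a child of $v$, so $N\cap C\subseteq P$. Take a collider path from $v$ with at least one interior node. Its interior lies in a single component, which is not later than $C$. If that component is earlier than $C$, the path stays in $N$ by Claim A. If it is $C$, we use induction along the path: each node is reached by a path open given $P$, so it is in $N$, and if it is interior it is in $N\cap C\subseteq P$. □

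## 4 Learning algorithm

In this section we give the algorithm, prove that it is correct and count its tests. Let $p$ be faithful to a CG $G$ over $V$ with $m$ edges and boundaries of size at most $k$, where $k\ge1$. Note that $m\le kn$. The algorithm maintains a shrinking set $W$ such that the marginal of $p$ over $W$ is faithful to $G_W$. Graphical notions refer to the current $G_W$ unless stated otherwise. The algorithm runs in rounds $\kappa=1,2,\dots$, where $\kappa$ is its guess for $k$.

We begin with two subroutines. The first, Probe$(x,U)$, looks for anchors near $x$, where $x\in U\subseteq W$. It computes $B(x)$ from $\mathcal F(U,\kappa)$ and stops if $|B(x)|>\kappa$. Otherwise, for each $v\in B[x]$ with $|B(v)|\le\kappa$, it checks Definition 3 with $N=B[v]$ and reports $v$ if the check succeeds. The check is exhaustive, except that in condition 4 it tries only the sets $S=Z\setminus\{v,w,y\}$ with $(Y,Z)\in\mathcal F(U,\kappa)$.

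Call $x$ *ready* if all nodes within three bidirected edges of $x$, including $x$, are childless.

**Lemma 8.** *Probe$(x,U)$ uses $O(2^\kappa\kappa^5\log(2|U|))$ tests and reports only anchors. If $\kappa\ge k$, $x$ is a ready node of the component $C$ and $K(C)\subseteq U$, then it reports a childless node of $C$, and every reported node is in $K(C)$.*

*Proof.* At most $\kappa+1$ nodes $v$ are examined. For each, conditions 1–3 take $O(\kappa^22^\kappa)$ tests, and $B(v)$ and condition 4 take $O(\kappa^2|\mathcal F(U,\kappa)|)$ tests. This proves the first sentence.

Under the further hypotheses, (2) gives $B[x]=bd[x]\subseteq K(C)$. Choose $v\in C$ with $bd[v]\supseteq bd[x]$ and $bd[v]$ maximal under inclusion. Then $v$ is $x$ or a spouse of $x$, and $N=bd[v]$ by (2). Let $P=bd(v)\setminus D(v)$. Condition 1 is Lemma 5(a), condition 2 is immediate, and condition 3 is Lemma 1(d).

Let $w\in D(v)$. By maximality there is some $y\in bd[v]\setminus bd[w]$. Take a pair $(Y,Z)$ with $Z\cap bd(w)=pa(w)$, and let $S=Z\setminus\{v,w,y\}$. Since $w$ and its spouses are childless, Lemma 1(b) gives $w\perp y\mid S$. The path $w,v,y$ is open given $S\cup\{v\}$. So condition 4 holds. □

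The second subroutine learns a boundary inside a known family. The nodes of the component may still have children.

**Lemma 9.** *Let $x$ be in the component $C$. Suppose that $K=K(C)$ and a set $A\subseteq bd(x)$ are known, and that $|K|\ge2$. Then $bd(x)$ and $D(x)$ can be found, without error and without knowing $k$, with at most $|bd(x)\setminus A|\log(|K|-1)+X$ tests, where $X\geq0$ and $\mathbb E X=O(2^kk^2\lambda)$.*

*Proof.* Let $t=\lceil2\ln(2\lambda)\rceil$. In stage $j=1,2,\dots$, make $2^jt$ independent trials of the following kind.

1. Draw $Z\subseteq K-x$ uniformly, and write $R=R(x,Z)\cap K$. Note that $bd(x)\subseteq R$.
2. Colour the nodes of $K-x$ independently and uniformly with $(j+1)^2\lambda^2$ colours. Find the colours present in $R$ one at a time, by Lemma 2(a). Abandon the trial if $j+1$ colours are found.
3. Find the nodes of $R\setminus A$ one at a time, by Lemma 2(a). Abandon the trial as soon as $|R|>j$ is evident.

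Stop at the first trial that is not abandoned. By Lemma 1(b), $bd(x)$ consists of the nodes of $R$ that no subset of $R$ separates from $x$. Then $D(x)$ is given by Lemma 5(b). These last steps take $O(j2^j)$ tests.

Let $d=|bd(x)|\ge1$, and consider a stage $j\le d$. Step 2 costs $O(2^jtj\log(2j\lambda))=O(2^jj^2\lambda)$ tests over the stage. A trial with $|R|>j$ reaches step 3 only if two of $j+1$ fixed nodes get the same colour, which has probability at most $\lambda^{-2}$. It then costs $O(j\log n)$ tests, which is $O(j)$ in expectation. A trial with $|R|\le j$ has $R=bd(x)$. It is the final trial, and its step 3 costs at most $|bd(x)\setminus A|\log(|K|-1)+O(d)$ tests.

By Lemma 1(b), each trial has $R=bd(x)$ with probability at least $2^{-d}$. So stage $d+i$, for $i\geq1$, is reached with probability at most $\exp(-2^{i-1}t)\le(4\lambda^2)^{-i}$. Stage $j$ never costs more than $O(2^jj^2\lambda^3)$ tests. Hence the stages after $d$ contribute $O(2^dd^2\lambda)$ in expectation. □

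The algorithm is given as Algorithm 1. Besides $W$ and a queue of nodes, in which repetitions are allowed, it keeps two kinds of records.

- Some nodes $b$ are *hosts*, for which the set $M(b)=mb[b]$ is stored. Hosts make it cheap to probe in small families.
- Some pairs $(T,K)$ are *pending*. Here $T$ is a block that has been learnt but may still have children. The nodes of $K$ are *locked* while the pair is pending.

In round $\kappa$ we set
$$L=16(\kappa+1)^5\lambda^3,\qquad \rho=2^{-\lambda}/L .$$
The *size test* for $x$ draws $6\lambda$ independent subsets of $W-x$, each containing every node independently with probability $\rho$. The node $x$ passes if at least one of these subsets misses $mb(x)$.

---

**Learning Algorithm**

```
 1  Let W = V, and let H be the graph over V without edges
 2  For κ = 1, 2, ... until W is empty
 3    Put every node of W in the queue
 4    While the queue is not empty, take out a node x. Skip it if x ∉ W.
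      Otherwise do line 5 if x is locked, and lines 6-8 if it is not
 5      If x ∈ T for a pending (T,K) and mb[x] ⊆ K, mark x, and
        call Detach(T,K) if all of T is now marked
 6      If x is in no stored set and passes the size test, search for mb(x).
        Give up if more than 1/ρ² nodes are found. Otherwise make x a host
 7      If x ∈ M(b) for some host b, call Process(x, M(b)) for one such b
 8      If x is still in W then, with probability 1/λ, draw u uniformly
        from mb[x] and call Process(u, W)
 9  Return the CG obtained from H by Fact 2

    Process(x,U)
10  Run Probe(x,U). If it reports no unlocked anchor, return.
    Otherwise let v be one, with set N
11  If mb[v] ⊆ N, call Detach({v}, N) and return
12  Find K = mb[v], searching in M(b) if v ∈ M(b) for some host b,
    and in W otherwise
13  Find T = T(v) and the boundaries of its nodes
14  Make (T,K) pending, and put the nodes of T in the queue

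    Detach(T,K)
15  Add to H each edge of G_W with an end in T. Make it bidirected
    if both ends are in T, and directed into T otherwise
16  Delete T from W. Discard (T,K) if it is pending, and any host in T
17  If K \ T contains a host b, update M(b) with one test per node of K \ T
18  Put the nodes of K \ T in the queue
```

Algorithm 1: Learning algorithm

---

Line 6 uses Lemma 2(a) repeatedly, and line 12 uses Lemma 2(b). In line 8, $u$ is the first member of $mb[x]$ in a random ordering of $W$. Line 13 starts at $v$ and applies Lemma 9 once to each node $y$ reached through the sets $D(\cdot)$. For $A$ it takes the previously treated nodes of this block whose boundary contains $y$. Thus no edge is searched for twice.

**Lemma 10.** *The following hold initially and are preserved by lines 5 and 6 and by each call of Process or Detach.*

*(a) The marginal of $p$ over $W$ is faithful to $G_W$.*

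*(b) Every host $b$ has $M(b)=mb[b]$, and no host is in the blanket of another.*

*(c) Every pending pair is $(T(v),K(C))$ for a childless node $v$ of a component $C$, which we also call pending. Distinct pairs have distinct components. Marked nodes are childless.*

*Moreover, in every call Detach$(T,K)$ the set $T$ is detachable with family $K$, and the edges needed in line 15 are known.*

*Proof.* A new host lies in no stored set, so line 6 preserves (b). Line 5 marks only childless nodes, by (1).

In line 12, $v$ is childless by Lemma 7. So $mb[v]$ is the family $K(C)$ of its component, and $C$ is not yet pending because $v$ is unlocked. If $v\in M(b)$, then $b\in K(C)$ and so $K(C)\subseteq M(b)$. The search therefore finds all of $K(C)$. Line 13 is correct by Lemma 9.

The sets passed to Detach are detachable by Lemma 7 in line 11, and by Lemma 6 in line 5. Neither kind of set meets the family of another pending pair. In line 11 this is because $v$ is unlocked. In line 5 it is because a childless node lies only in its own family. So the boundaries in a pending component do not change while it is pending. This preserves (c) and shows that the edges of a detached block are those found in line 13. In line 11 the edges join $v$ to $N-v$.

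Finally, Lemma 4 shows that Detach preserves (a). It also shows that $K$ contains at most one host, that only this host's blanket can change, and that it can lose only nodes of $K$. So line 17 restores (b). □

Line 14 queues each node at most once during the whole run. Line 18 queues at most one node per deleted edge. Hence each round takes at most $2n+m$ nodes out of the queue.

**Lemma 11.** *If $\kappa\ge k$ then, whatever happened in earlier rounds, round $\kappa$ ends with $W=\emptyset$ with probability at least $3/4$.*

*Proof.* Suppose that the round ends with a nonempty set $W^*$. Let $C$ be the last component of $G_{W^*}$ and $K$ its family there.

First, $C$ has never been pending. If it had, its block $T\subseteq W^*$ would still be pending at the end. Each node of $T$ is queued when the pair is created and whenever it loses a child. So all of $T$ would have been marked, and $T$ detached.

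Consider any moment of the round at which $C$ is a component of $G_W$ with family $K$. Then:

(i) No childless node of $C$ is locked, since it lies in no other family.

(ii) No call Process$(u,U)$ is made with $u\in C$ ready and $K\subseteq U$. Indeed, by Lemma 8 and (i), such a call would select an anchor $v\in K$. Either $v$ is detached in line 11, contradicting $K\subseteq W^*$, or $v$ is childless. In the latter case $v\in C$ and $C$ becomes pending.

*Case 1: $|K|\le L$.* Consider the last deletion of a neighbour of $C$ in this round, or the start of the round if there is none. From then on $C$ is a childless component with family $K$, and at that moment some $x\in C$ is queued. When $x$ is taken out it is ready, and it is unlocked by (i). If it lies in a stored set or passes the size test, line 7 calls Process$(x,M(b))$ with $K\subseteq M(b)$, contradicting (ii).

So in this case some node with $|mb[x]|\le L$ fails a size test. Each such test fails with probability at most $(L\rho)^{6\lambda}\le n^{-6}$, and there are at most $2n+m\le n^3$ of them. Case 1 thus has probability at most $n^{-3}$.

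*Case 2: $|K|>L$.* Any family changed by a deletion is replaced by families with at most $\kappa+1$ nodes. For line 11 this holds because the families containing $v$ lie in $mb[v]\subseteq N$. For line 5 it follows from Lemma 6. Hence $C$ is a component of the original graph $G$, with family $K$ throughout the run.

Fix a component $C$ of $G$ whose family $K$ has more than $L$ nodes. We bound the probability that it is the component above. Let $r=|C|$ and $q=r/(2(k+1)^3)$, and note that $L<|K|\le(k+1)r$. Call an execution of line 8 *ripe* if $K\subseteq W$, $x$ is a childless node of $C$, and at most $q$ nodes of $C$ have children.

A node with children prevents at most $(k+1)^3$ nodes from being ready. So at a ripe execution at least $r/2$ nodes of $C$ are ready, and $mb[x]=K$. Given the past, the execution calls Process$(u,W)$ with a ready $u\in C$ with probability at least $1/(2(k+1)\lambda)$.

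If $C$ is the component above, each of its nodes is taken out of the queue while childless at least once in this round, and then reaches line 8 by (i). List the first such occasions of the $r$ nodes in order of time. At the $i$th, at most $r-i$ nodes of $C$ have children. So at least $q$ executions are ripe, and by (ii) none of them makes such a call. The probability of this is at most
$$\exp\Big(-\frac{q}{2(k+1)\lambda}\Big)\le\exp\Big(-\frac{L}{4(k+1)^5\lambda}\Big)\le e^{-4\lambda^2}\le n^{-4}.$$
There are at most $n$ components, so Case 2 has probability at most $n^{-3}$. Finally, $2n^{-3}\le1/4$. □

Consequently, round $k+i$ is reached with probability at most $4^{-i}$, and the algorithm stops with probability one. Note also that every stored set in round $\kappa$ satisfies
$$\log|M(b)|\le\log(\rho^{-2}+1)=O(\kappa\lambda).\tag{3}$$
The next lemma accounts for the leading term.

**Lemma 12.** *The completed searches in line 6, together with lines 12 and 13, use at most $m\log n+O(2^kk^2n\lambda)$ tests in expectation.*

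*Proof.* Let $(T_i,K_i)$, $i=1,2,\dots$, be the pairs detached, and let $e_i$ be the number of edges deleted with $T_i$. Then $\sum_ie_i=m$. These edges connect $K_i$, so $|K_i|-1\le e_i$.

Say that a host $x$ *pays for* $i$ if $x\in K_i$ and $x$ became a host before $T_i$ was detached. Consider the moment at which $x$ becomes a host, and let $y\in mb(x)$. Eventually $W$ is empty, so by Lemma 4 some later pair has $x,y\in K_i$. Hence
$$|mb(x)|\le\sum_{i\,:\,x\text{ pays for }i}(|K_i|-1)\le\sum_{i\,:\,x\text{ pays for }i}e_i .$$

No $i$ is paid for by two hosts. Indeed, blankets only shrink, so the nodes of $K_i$ are in each other's blankets at all times before $T_i$ is detached. Once one of them is a host, the others lie in its stored set and cannot become hosts during that period. The completed searches in line 6 therefore cost at most
$$\sum_{i\text{ paid for}}e_i\log n+O(m+n).$$

Next suppose that pair $i$ was learnt in lines 12 and 13, and let $\ell$ be the length of the list searched in line 12. The edges searched for in line 13 are exactly the $e_i$ edges later deleted with $T_i$. By Lemmas 2(b) and 9, the two lines cost at most
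$$(|K_i|-1)\log\frac{\ell}{|K_i|-1}+e_i\log(|K_i|-1)\le e_i\log\ell ,$$
plus error terms. Summed over all pairs, the error terms have expectation $O(m\lambda+2^kk^2n\lambda)$.

If $i$ is not paid for, we use $\ell\le n$. If $x$ pays for $i$, then $x$ became a host before the pair was learnt, because it is locked afterwards. The anchor was then in $M(x)$, so line 12 searched a stored set, and $\log\ell=O(\kappa\lambda)$ by (3). The expected number of rounds is $O(k)$, so these pairs contribute $O(mk\lambda)$ in expectation.

Thus each $i$ contributes the term $e_i\log n$ at most once, and the lemma follows. □

**Theorem 1.** *Let $p$ be faithful to a CG $G$ with $n$ nodes, $m$ edges and boundaries of size at most $k$. Algorithm 1, which knows neither $m$ nor $k$, stops with probability one. It always returns a CG that is Markov equivalent to $G$ and has exactly the minimal set of bidirected edges of its class. Its expected number of tests is at most*
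$$m\log_2n+O\big(2^kk^7n\sqrt{\log n}\big).$$

*Proof.* By Lemma 10, $H$ has the adjacencies of $G$. It is a CG, with the detached sets in reverse order as its components.

Take a path $x,y,z$ with $x$ and $z$ non-adjacent. Let $T$ be the first detached set that meets it, and let $G'$ be as in Definition 1. If $y\in T$, then $y$ is a collider in both $G'$ and $H$. Otherwise one of the two edges is directed from $y$ into $T$ in both graphs, and $y$ is a collider in neither. So $H$ and $G$ have the same unshielded colliders. The claim about the output follows from Facts 1 and 2, and line 9 needs no tests.

It remains to count the tests not covered by Lemma 12. Line 17 uses at most $m$ tests in all. Given the past, each node taken out of the queue in round $\kappa$ has the following further expected costs.

- Lines 5 and 11 and the size test cost $O(\lambda)$.
- A node with $|mb(x)|>\rho^{-2}$ passes the size test with probability at most $6\lambda e^{-1/\rho}$, and then wastes $O(\rho^{-2}\log n)$ tests. Since $1/\rho\ge\lambda^3$, this is $O(1)$ in expectation.
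- The probe made through line 7 costs $O(2^\kappa\kappa^6\lambda)$, by Lemma 8 and (3).
- The draw and the probe of line 8 cost $\lambda^{-1}O(2^\kappa\kappa^5\log n)=O(2^\kappa\kappa^5\lambda)$.

A round takes out at most $(k+2)n$ nodes. By Lemma 11 the total is
$$O(kn\lambda)\Big(\sum_{\kappa\le k}2^\kappa\kappa^6+\sum_{i\ge1}4^{-i}2^{k+i}(k+i)^6\Big)=O(2^kk^7n\lambda).\qquad\square$$

For fixed $k$, randomness is used only to obtain the sharp constant.

**Theorem 2.** *Under the assumptions of Theorem 1, a deterministic algorithm that does not know $k$ returns such a CG with $O(2^kk^6n\log n)$ tests.*

*Proof.* Replace lines 6–8 by the call Process$(x,W)$. In line 13, find the boundary of a node $y$ by computing $B(y)$ from $\mathcal F(K,j)$ for $j=1,2,\dots$ until $|B(y)|\le j$. We always have $bd(y)\subseteq B(y)$, so by (2) this stops at $j=|bd(y)|$ with $B(y)=bd(y)$. Then find $D(y)$ by Lemma 5(b).

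Lemma 10 and the correctness of the output are unaffected. The first paragraph of Case 1 in Lemma 11 now gives a contradiction for families of any size, so round $k$ empties $W$ at the latest. The probes cost $(k+2)n\sum_{\kappa\le k}O(2^\kappa\kappa^5\log n)$ tests. All other lines together cost $O(2^kk^2n\log n)$. □

## 5 Lower bounds

In this section we show that neither the leading term of Theorem 1 nor its factor $2^k$ can be improved. We allow randomised algorithms and arbitrary tests $X\perp Y\mid Z$. We only require that $p$ is accessed through tests and that the output is always in the right Markov equivalence class. Recall that every DAG has a faithful distribution (Meek, 1995).

Part (a) below is a counting argument. Part (b) uses the clique construction of Mokhtarian et al. (2021) and Zhang et al. (2024), and we check that it withstands tests between sets.

**Theorem 3.** *Let $n>k\ge1$, and consider any such algorithm.*

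*(a) For every $0\le m\le kn-\binom{k+1}2$, there is a DAG with $n$ nodes, $m$ edges and in-degree at most $k$ on which it uses at least $m\log_2n-kn\log_2(ek)$ tests in expectation.*

*(b) There is a DAG with $n$ nodes and in-degree at most $k$ on which it uses at least $k2^{k-3}n$ tests.*

*Proof.* (a) Fix integers $0\le d_i\le\min(k,i-1)$, for $i=1,\dots,n$, with sum $m$. Let node $i$ choose $d_i$ parents among its predecessors. Different choices give different adjacencies, and hence different classes by Lemma 1(b). The logarithm of the number of choices is
$$\sum_{i\ge2}\log\binom{i-1}{d_i}\ge\sum_{i\ge2}d_i\log\frac{i-1}k\ge m\log n-kn\log k-k\log\frac{n^n}{n!}\ge m\log n-kn\log(ek).$$
Once its random choices are fixed, the algorithm is a binary decision tree in which these DAGs reach different leaves. By Kraft's inequality, the average depth of these leaves is at least the quantity above. Averaging over the random choices proves (a).

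(b) Let $G$ consist of $\lfloor n/(k+1)\rfloor$ disjoint complete DAGs on $k+1$ nodes each, together with isolated nodes. Choose one clique, two nodes $a,b$ in it, and a set $S$ of its other nodes. Reorient that clique in the order $S$, $a$, $b$, the rest, and delete $a\to b$. The only separation between nonempty sets within the modified clique is $a\perp b\mid S$.

If a test $X\perp Y\mid Z$ distinguishes the modified graph from $G$, then it holds in the modified graph only. So the chosen clique is the only one that meets both $X$ and $Y$. These sets meet it in $\{a\}$ and $\{b\}$, and $Z$ meets it in $S$. Each test therefore excludes at most one modification. On input $G$ all modifications must be excluded, and their number is $\lfloor n/(k+1)\rfloor\binom{k+1}22^{k-1}\ge k2^{k-3}n$. □

**Corollary 1.** *Fix $k\ge1$. The least worst-case expected number of tests with which CGs with $n$ nodes and boundaries of size at most $k$ can be learnt under faithfulness is $(k+o(1))\,n\log_2n$. The same holds for DAGs of in-degree at most $k$.*

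*Proof.* Use Theorem 1 with $m\le kn$, and Theorem 3(a) with $m=kn-\binom{k+1}2$. □

## 6 Conclusion

We have strengthened the learning theorem of Sonntag and Peña (2012). With the same assumption and the same guarantee on the output, a CG with bounded boundaries can be learnt with $\log_2n$ tests per edge plus $o(n\log n)$ further tests, and no algorithm has a smaller leading term. To first order, such CGs are therefore no harder to learn than DAGs of the same in-degree, however large their connectivity components are.

## 7 Further Work

Three questions remain open. First, we do not know whether the sharp constant can be reached deterministically. Second, for fixed $k$ our upper and lower bounds differ by $O(n\sqrt{\log n})$, and this gap may be reducible to $O(n)$. Third, our results concern exact test answers, and the tests may involve many variables. How the number of tests trades off against their size, and against the sample size needed to perform them reliably, requires a separate study.
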